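# Convergence of Parallel Projected SOR Is Undecidable Beyond the Mangasarian–De Leone Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The parallel successive overrelaxation (SOR) method of Mangasarian and De Leone solves every symmetric positive definite linear complementarity problem when $0<\omega<2/(1+\sigma)$, where $\omega$ is the relaxation factor and $\sigma$ bounds the coupling between processors. Fix any rational $\sigma>0$ and $\omega$ with $2/(1+\sigma)<\omega<2$. We show that no algorithm decides, from the rational data of such a problem, whether the method converges from every starting point in exact arithmetic. Two processors suffice, and the convergent problems admit no computable bound on the number of sweeps. With one row per processor the same question is decidable.

AMS Subject Classifications: 90C33, 65F10, 03D35

Key Words: Parallel algorithms, complementarity problem, successive overrelaxation, undecidability

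## 1. Introduction

This work concerns the admissible relaxation factors of parallel SOR for the linear complementarity problem

$$Mz+q\ge 0,\quad z\ge 0,\quad z(Mz+q)=0. \tag{1}$$

Throughout, $M\in R^{n\times n}$ is symmetric and positive definite. Thus (1) has a unique solution $z^*$, which minimizes $f(z):=\frac12 zMz+qz$ over $z\ge0$.

Mangasarian and De Leone (Ref. 1) divide the rows among $k$ processors, which exchange values after each projected SOR sweep. They prove convergence for $0<\omega<2/(1+\sigma)$, where $\sigma$ bounds the coupling between the blocks. The serial method allows every $\omega\in(0,2)$. It is therefore natural to ask what the exact convergence test is on the lost interval

$$\frac{2}{1+\sigma}<\omega<2. \tag{2}$$

Three neighboring cases suggest that there should be one. With one processor the method always converges. Without the projection, convergence is decided by a spectral radius. With one row per processor there is also a finite test (Theorem 4.2).

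Our main result is that for two processors there is no test, at any rational pair $(\sigma,\omega)$ with $\sigma>0$ satisfying (2). The bound of Ref. 1 thus separates guaranteed convergence from undecidable convergence. For example, two-processor projected Gauss–Seidel ($\omega=1$) always converges when the coupling is at most $0.99$, and its convergence is undecidable when the coupling is allowed to be $1.01$.

Later work on the method has given sufficient conditions or has modified the iteration. A line search restores the interval $(0,2)$ in Ref. 2. Luo and Tseng (Ref. 3) prove linear convergence of splittings that satisfy the descent condition behind Ref. 1. Baker et al. (Ref. 4) study the unprojected iteration and safeguard it by enlarging the diagonal.

The closest negative results known to us concern other iterations. Blondel et al. (Ref. 5) prove that stability of saturated linear systems is undecidable, and Löfberg (Ref. 6) transfers this to linear model predictive control. Ranjan and Stellato (Ref. 7) show that a performance verification problem for first-order methods on quadratic programs is NP-hard. Boche, Pohl and Poor (Ref. 8) show that block Gauss–Seidel need not converge effectively for computable functions that are convex in each variable.

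Our reduction starts from Ref. 5. The use of a clock to make a symmetric network compute comes from the theory of Hopfield networks, which are universal when driven by an external oscillator (Ref. 9). Three further difficulties arise here. The matrix must be positive definite. The clock must be produced by the iteration itself, from an arbitrarily small violation of the descent condition. Finally, every starting point must be controlled, including those that encode nothing.

Section 2 collects known results. Section 3 shows that two-processor SOR simulates piecewise linear maps, and that every nonconvergent run of the constructed problem is eventually such a simulation. Section 4 draws the consequences.

As for notation, $xy$ is the scalar product, $x_+$ is the componentwise positive part, and $e$ is a vector of ones. An unlabeled norm is Euclidean. We write $A\succ0$ for positive definiteness and $G^i$ for the $i$th iterate of a map $G$.

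## 2. Preliminary Background

Let $\{I_1,\dots,I_k\}$ partition $\{1,\dots,n\}$ into consecutive blocks. Write $M=D+K+K^T+C$, where $D$ is the diagonal, $K$ holds the strictly lower triangular parts of the diagonal blocks, and $C$ holds the entries joining different blocks. Put

$$\sigma(M):=\max_j\ \sum_r|C_{jr}|/M_{jj},\qquad s:=2/\omega-1,\qquad S:=sD-C.$$

**Algorithm 2.1** (Parallel SOR, Ref. 1) Given $\omega\in(0,2)$ and $z^0\ge0$, let

$$z^{t+1}=\Big(z^t-\omega D^{-1}\big(Mz^t+q+K(z^{t+1}-z^t)\big)\Big)_+ .$$

A row thus *sees* the new values of earlier variables in its own block, and the old values of all other variables that enter it. We call $\{z^t\}$ a *run*. The limit of a convergent run is a fixed point, and hence equals $z^*$.

**Theorem 2.2** (Ref. 1, Theorems 3.5 and 3.6) If $\sigma(M)<s$, that is, if $\omega<2/(1+\sigma(M))$, then every run converges.

The standard identity behind this theorem holds for every $\omega$.

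**Lemma 2.3** (Energy identity) Let $\Delta:=z^{t+1}-z^t$, $\bar z:=(z^t+z^{t+1})/2$ and

$$w:=(\omega^{-1}D+K)\Delta+Mz^t+q=\tfrac12(S+K-K^T)\Delta+M\bar z+q. \tag{3}$$

Then $w\ge0$, $z^{t+1}w=0$ and

$$f(z^{t+1})-f(z^t)=-z^tw-\tfrac12\Delta S\Delta. \tag{4}$$

In particular, $f$ does not increase if $\sigma(M)\le s$.

**Proof** The iteration reads $z^{t+1}=(z^{t+1}-\omega D^{-1}w)_+$, which gives the first two claims. The left side of (4) equals $\Delta(M\bar z+q)=\Delta w-\frac12\Delta S\Delta$. If $\sigma(M)\le s$, then $S$ is diagonally dominant and hence positive semidefinite. ∎

We shall use two known undecidable problems.

**Theorem 2.4** (Undecidability for saturated systems)

(a) (Ref. 5) Let sat clip each component to $[-1,1]$. No algorithm decides, given a rational square matrix $B$, whether the origin is globally asymptotically stable for $v\mapsto\mathrm{sat}(Bv)$.

(b) (Ref. 10) Let clip clip each component to $[0,1]$. There is a fixed rational map $x\mapsto\mathrm{clip}(Bx+b)$ of a cube $[0,1]^d$ for which it is undecidable whether the first coordinate stays zero along the orbit of a given rational point.

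Part (b) is the simulation of a universal Turing machine, with the halting indicator listed first.

**Definition 2.5** (Circuit maps and trapped points) A *circuit map* $G:R^d\to R^d$ is a map given by a finite expression built from rational affine functions and the operation $(\cdot)_+$. A point $x$ is *trapped* if $G^i(x)\in[0,1]^d$ for all $i\ge0$.

## 3. Simulation of Piecewise Linear Maps by Parallel SOR

This section proves the following result.

**Theorem 3.1** (Simulation on two processors) Let $\sigma>0$ and $\omega$ be rational and satisfy (2). From a circuit map $G$ on $R^d$ one can compute

- a rational symmetric $M\succ0$ and a rational $q$,
- a consecutive partition $\{I_1,I_2\}$ with $\sigma(M)\le\sigma$, where $|I_2|$ depends only on $\omega$,
- an integer $p\ge2$ and a rational affine map $Z:[0,1]^d\to[0,1]^n$,

for which Algorithm 2.1 has these properties.

(a) Every run is bounded.

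(b) If $x,G(x),\dots,G^i(x)\in[0,1]^d$, then the run from $Z(x)$ satisfies $\|z^{t+1}-z^t\|_\infty\ge1$ for $0\le t<pi$, and $G^i(x)$ is a fixed linear function of $z^{pi}$.

(c) The run from $Z(x)$ converges if and only if $x$ is not trapped.

(d) All runs converge if and only if $G$ has no trapped point.

The construction has three parts. A *clock*, shared by the two processors, oscillates with period two and would slowly run down if left alone. A *network* on the first processor uses the clock to iterate $G$. One further variable, the *pump*, keeps the clock going for as long as the network computes without error and stays in the cube. Only the pump causes a violation of the hypothesis of Theorem 2.2.

**Lemma 3.2** (Clock matrix) From $s>0$ one can compute $m\ge2$ and a rational $m\times m$ matrix $Q=I+L+L^T$, with $L$ strictly lower triangular, such that

$$Le=L^Te,\qquad yQy\ge\tfrac12\|y\|^2,\qquad \frac sm(ey)^2\le\tfrac12\,yQy\quad\text{for all }y.$$

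**Proof** Take an integer $\nu\ge\max\{2,20s\}$. Let $m:=\nu^2$, $\Phi_{jr}:=1-2|j-r|/m$ and $Q:=(I+\Phi)/2$. In row $j$ of $\Phi$, the entries on each side of the diagonal sum to $(j-1)(m-j)/m$. Hence $Le=L^Te$.

Put $Y_r:=\sum_{j\le r}y_j-\sum_{j>r}y_j$. Expanding the squares gives $y\Phi y=\frac1m\sum_{r=1}^mY_r^2\ge0$, which proves the second claim. One of the last $\nu$ indices $r$ has $Y_r^2\le\nu\,y\Phi y$, and for this index $|ey-Y_r|\le2\sqrt\nu\,\|y\|$. Therefore

$$(ey)^2\le5\nu\,(y\Phi y+\|y\|^2)=10\nu\,yQy,$$

and $10\nu s/m\le\frac12$. ∎

Let $R:=\omega^{-1}I+L$. Since $Le=L^Te$, we have

$$2Re=Qe+se. \tag{5}$$

The network needs units whose relaxation factor is large, whatever $\omega$ is. We fix

$$\theta:=11/6,\qquad g:=11/10,$$

and imitate the factor $\theta$ by a group of variables called a *cell*. The proof adapts the familiar device of turning a vector by many nearby projections (see, for example, Ref. 11).

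**Lemma 3.3** (Cell) From $\omega$ one can compute a rational symmetric matrix $A$ and a rational vector $u>0$ such that $A-uu^T\succ0$ and $eu=\theta$. Moreover, for every real $\rho$, one serial projected SOR sweep for the data $(A,-\rho u)$ takes $0$ to $\rho_+e$.

**Proof** For rational $\delta\in(0,\omega/2)$ let

$$\zeta:=1-2\delta^2/\omega-\delta\sqrt{-1},\qquad v_j:=\zeta^{j-1}(1-\zeta),\qquad u_j:=\mathrm{Re}\,v_j .$$

Let $h$ be maximal with $u_1,\dots,u_h>0$. For $j,r\le h$ define

$$A_{jr}:=\mathrm{Re}(v_j\bar v_r)\quad(j\ne r),\qquad A_{jj}:=\omega|\zeta|^{2j-2}\,\mathrm{Re}(1-\zeta).$$

Since $\omega\,\mathrm{Re}(1-\zeta)=2\delta^2>|1-\zeta|^2$, we have $A_{jj}>|v_j|^2$. Thus $A$ is the sum of $uu^T$, $(\mathrm{Im}\,v)(\mathrm{Im}\,v)^T$ and a positive diagonal matrix. From $\sum_{r<j}v_r=1-\zeta^{j-1}$ we obtain

$$\omega^{-1}A_{jj}+\sum_{r<j}A_{jr}=u_j. \tag{6}$$

By induction on $j$, a sweep from $0$ gives $\rho e$ if $\rho\ge0$. It gives $0$ if $\rho\le0$, because $u>0$.

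As $\delta\to0$ we have $\arg(1-\zeta)\to\pi/2$, $\arg\zeta\sim-\delta$ and $|\zeta|=1+O(\delta^2)$. Hence $h\delta\to\pi$ and $eu=1-\mathrm{Re}\,\zeta^h\to2$. Choose $\delta$ with $eu\ge\theta$, and multiply both $A$ and $u$ by $\theta/(eu)\le1$. This preserves (6) and $A-uu^T\succ0$. ∎

We now describe the network. Each node $\ell$ is *even* or *odd*. It is meant to compute the positive part of a rational affine function $\sum_rW_{\ell r}X_r+b_\ell$ of the node values $X_r$. We say that $\ell$ *reads* $r$ if $W_{\ell r}\neq0$. There are three kinds of nodes.

*Stages.* For $j=1,\dots,p$, with $p$ even, stage $j$ consists of $d+1$ nodes with the parity of $j$. Their values are $U_j=(a_j,x_j)\in R\times R^d$, and their affine functions are

$$U_{j-1}-\theta g^2HU_{j+2},\qquad H:=\frac3{10}I+\frac{ee^T}{40(d+1)},\qquad U_{p+1}=U_{p+2}:=0. \tag{7}$$

The vector $x_j$ carries data. The scalar $a_j$ will detect errors.

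*Gates.* These nodes are even, and their input is $(a,x):=U_p$. Multiply every constant term in the expression for $G$ by $a$, and call the result $\tilde G$. The first gates are the occurrences of $(\cdot)_+$ in $\tilde G$, in order of evaluation. Next come the components of $(-\tilde G)_+$ and $(\tilde G-e)_+$, whose total we call $\Pi$, and the gate $\chi:=(2a-2)_+$. The last $d+1$ gates form *stage* $0$:

$$U_0=(a_0,x_0):=\big((2a-1-\chi-\Pi)_+,\ \tilde G_+\big). \tag{8}$$

On input $(0,0)$ all gates vanish. On input $(1,x)$ we have $\Pi=0$ exactly when $G(x)\in[0,1]^d$, and then $U_0=(1,G(x))$.

*Monitor.* This is one even node, with affine function $1-a_2-a_4-\dots-a_p$.

The nodes are ordered as stage $p$, stage $p-1$, ..., stage $1$, gates, monitor. Inspection gives the following property.

(∗) If $\ell$ reads $r$, then either they have equal parity and $r$ precedes $\ell$, or they have opposite parity and $\ell$ precedes $r$.

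In particular, no two nodes read each other. Given scales $\lambda_\ell>0$, we may therefore define a symmetric matrix $P$ with unit diagonal by

$$P_{\ell r}=P_{r\ell}:=-\frac{\lambda_\ell W_{\ell r}}{\theta\lambda_r}\quad\text{if $\ell$ reads $r$},$$

all other off-diagonal entries being zero.

**Lemma 3.4** (Positive definite scaling) One can compute an even $p$ and rational $\lambda_\ell\in(0,1]$ such that $P\succ0$.

**Proof** Give stage $j\ge1$ the scale $g^{j-p}$. Among stages $1,\dots,p$, the blocks of $P$ are then $-\frac35I$ at distance one and $H$ at distance two. With $y_j:=0$ outside $1\le j\le p$, the quadratic form of this part of $P$ is

$$\frac1{10}\sum_j\|y_j\|^2+\frac3{10}\sum_j\|y_{j-1}-y_j+y_{j+1}\|^2+\sum_j\frac{(ey_j)(ey_{j+2})}{20(d+1)}\ \ge\ \frac1{20}\sum_j\|y_j\|^2,$$

where the sums run over all integers.

Give the $j$th of the $N$ gates the scale $\delta^j$, with $0<\delta<1$, and take $p$ even with $g^{1-p}\le\delta^{N+1}$. Whenever $\ell$ reads $r$ and one of them is a gate, $\lambda_\ell/\lambda_r\le\delta$. The number and weights of these connections do not depend on $\delta$ or $p$. For small $\delta$, the absolute values of the corresponding entries of $P$ therefore sum to less than $1/40$. Finally, take $\lambda_{\rm mon}$ so small that the same holds for the off-diagonal entries involving the monitor. ∎

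We can now define the problem. Each node $\ell$ is represented by a cell $z_{[\ell]}\in R^h$. The other variables are the pump $\phi$ and the clock $c,c'\in R^m$. They are ordered as follows:

$$I_1:\ \phi,\ c_1,\ \text{the cells in node order},\ c_2,\dots,c_m;\qquad I_2:\ c'_1,\dots,c'_m .$$

Let $\tau,\kappa,\beta\in(0,1]$ be rational parameters, and put

$$\mu:=\tau\lambda_{\rm mon},\qquad \eta:=\frac{\omega\tau\mu\beta}{4s}.$$

Up to symmetry, the nonzero blocks of the data are these.

- *Clock:* $M_{cc}=M_{c'c'}=Q$, $\ M_{cc'}=(1-\eta)\frac sm ee^T$, $\ q_c=-(1-2\eta)Re$, $\ q_{c'}=-Re$.
- *Cells:* $M_{[\ell][\ell]}=A$, $\ M_{[\ell][r]}=P_{\ell r}uu^T$ for $r\ne\ell$, $\ q_{[\ell]}=-\beta\lambda_\ell b_\ell u/\theta$.
- *Cells to clock:* the column $\kappa\lambda_\ell u/\theta$ joins cell $\ell$ to $c_1$ if $\ell$ is even, and to $c_2$ if $\ell$ is odd.
- *Pump:* $M_{\phi\phi}=1$, $\ M_{\phi c}=\kappa e^T$, $\ M_{\phi c'}=\tau e^T$, $\ M_{\phi[\rm mon]}=\tau u^T$, $\ q_\phi=-\mu\beta$.

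For $0\le\eta\le1$, the clock part of $M$ has least eigenvalue at least $\frac14$, by Lemma 3.2. The cell part is $P\otimes uu^T+I\otimes(A-uu^T)\succ0$. By (2), $\sigma>s$. Fix $\tau\le(\sigma-s)/m$ so small that $M\succ0$ for all $\kappa\in[0,\tau]$ and $\eta\in[0,1]$. Then

$$\sigma(M)=\max\{m\tau,\ (1-\eta)s+\tau\}\le\sigma .$$

The parameter $\kappa\le\tau$ is fixed in Lemma 3.6. The parameter $\beta$ is chosen last, small enough for $\eta\le\frac18$ and for finitely many requirements below. All constants in those requirements come from entries, norms and least positive eigenvalues of explicit rational matrices, so the choices are computable.

Define the *value* of node $\ell$ at time $t$ by $X^t_\ell:=uz^t_{[\ell]}/(\beta\lambda_\ell)\ge0$. The pump then obeys

$$\phi^{t+1}=\Big((1-\omega)\phi^t+\omega\big[\mu\beta(1-X^t_{\rm mon})-\kappa\,ec^t-\tau\,ec'^{\,t}\big]\Big)_+ . \tag{9}$$

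We regard the pump as odd. A cell or the pump is *idle* at time $t$ if its parity differs from that of $t$. Even cells see the new value of $c_1$, while odd cells and the pump see old clock values. Hence, in the sweep that produces $z^t$, whatever is idle sees the clock at an odd time, and whatever is not idle sees it at an even time.

**Lemma 3.5** (Action of a sweep on the cells)

(a) There is an $\varepsilon>0$, independent of $\beta$, with the following property. A cell or the pump is set to zero if the clock values it sees are at least $\frac12$, while $\beta$ and all other values it sees, including its own old values, are at most $\varepsilon$.

(b) Suppose that cell $\ell$ is not idle at time $t\ge1$. Suppose that everything idle at time $t-1$ is zero at time $t-1$, and that everything idle at time $t$ that precedes $\ell$ is zero at time $t$. Then $z^t_{[\ell]}=\beta\lambda_\ell X_\ell^te/\theta$ and

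$$X^t_\ell=\Big(\sum_rW_{\ell r}X_r^{t(r)}+b_\ell-\gamma^t\Big)_+ . \tag{10}$$

Here $t(r)\in\{t-1,t\}$ has the parity of $r$, while $\gamma^t:=\kappa c_1^t/\beta$ for even $t$ and $\gamma^t:=\kappa c_2^{t-1}/\beta$ for odd $t$.

**Proof** (a) In each row concerned, the clock enters with positive coefficients independent of $\beta$. All other terms are $O(\varepsilon)$.

(b) Cell $\ell$ starts the sweep at zero. If $r$ reads $\ell$, then by (∗) cell $\ell$ sees an idle value of $r$, which is zero. Likewise the monitor sees an idle pump. If $\ell$ reads $r$, then by (∗) it sees $r$ at time $t(r)$. The terms from outside the cell, including $q_{[\ell]}$, thus add up to $-\rho u$, where $\rho$ is $\beta\lambda_\ell/\theta$ times the expression inside the parentheses in (10). Apply Lemma 3.3. ∎

Define $Z(x)$ by giving stage $0$ the values $(1,x)$, through $z_{[\ell]}=\beta\lambda_\ell X_\ell e/\theta$, and setting all other variables to zero.

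**Lemma 3.6** (The intended runs) For a suitable $\kappa$ and all sufficiently small $\beta$, Theorem 3.1(b) holds.

**Proof** In this proof the constants in $O(\cdot)$ are independent of $\kappa$, $\beta$, $x$ and $t$.

First consider the *ideal* values, produced from $Z(x)$ by (10) with $\gamma^t=0$ and with idle nodes zero. At time $t=pi'+j$, where $0\le i'<i$ and $1\le j\le p$, stage $j$ holds $(1,G^{i'}(x))$ and the other stages among $1,\dots,p$ vanish. Stage $0$ holds $(1,G^{i'+1}(x))$ if $j=p$, and vanishes otherwise. The monitor is always zero. All these values are $O(1)$.

We show by induction that for $t\le pi$ the cells have the ideal values, and that

$$\begin{aligned}&\phi^t=0,\quad c^t=c'^{\,t}=0&&(t\text{ even}),\\ &\phi^t=\omega\mu\beta,\quad c^t=(1-2\eta)e+O(\kappa\beta),\quad c'^{\,t}=e&&(t\text{ odd}).\end{aligned}\tag{11}$$

Within each sweep we follow the order of the variables. As long as the claim holds, the cells and the pump are $O(\beta)$. They then contribute a nonnegative amount $O(\kappa\beta)$ to each row of $c$.

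Consider a sweep from an even time. By (9) the pump becomes $\omega\mu\beta$. Without the contributions just mentioned, the new clock would be the positive solution of $Rc=-q_c$, $Rc'=-q_{c'}$. This gives the second line of (11), and for small $\beta$ the new clock values are at least $\frac12$. By Lemma 3.5 the even cells are set to zero and the odd cells obey (10) with $\gamma=0$.

Now consider a sweep from an odd time $t$. The pump and the odd cells are set to zero by Lemma 3.5(a). Suppose that the earlier variables in one half of the clock have been set to zero. The next one then becomes $(-\omega w_j)_+$, where by (5) and (11)

$$\begin{aligned}w_c&\ge(Q-R)c^t+q_c+(1-\eta)se=s\eta\,e+O(\kappa\beta),\\ w_{c'}&=\big[-s+(1-\eta)(1-2\eta)s+\tau\omega\mu\beta\big]e+O(\kappa\beta)\ge s\eta\,e+O(\kappa\beta).\end{aligned}$$

The ratio $s\eta/\beta=\omega\tau\mu/4$ is independent of $\kappa$ and $\beta$. We can therefore fix $\kappa$ so that both vectors are positive. The clock returns exactly to zero, and the even cells obey (10) with $\gamma=0$.

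This completes the induction. The vector $c'$ alternates between $0$ and $e$, and $x_0^{pi}=G^i(x)$. ∎

We turn to arbitrary starting points. Let $y$ denote $z$ with the pump deleted. Let $M_0,q_0$ be the data for $y$ at $\beta=\eta=0$, and put $F(y):=\frac12yM_0y+q_0y$. Let $o$ be the vector with ones on the clock and zeros on the cells. By (5),

$$F(\alpha o)=-\tfrac12\alpha(1-\alpha)\,oM_0o. \tag{12}$$

Call a time $t$ *settled* if $\phi^t\le2\beta$ and $F(y^t)\le\beta^{1/3}$. From here on, the constants in $O(\cdot)$ may depend on $\kappa$, but not on $\beta$, $t$ or the run.

**Lemma 3.7** (Arbitrary runs) For all sufficiently small $\beta$ the following hold.

(a) Every run has a settled time, and every time after a settled time is settled.

(b) In a nonconvergent run, $\phi^t>0$ infinitely often. Moreover, at every settled time the pair $(y^t,y^{t+1})$ is within $O(\beta^{1/6})$ of $(0,o)$ or of $(o,0)$.

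**Proof** (a) By (9), $\phi^{t+1}\le((1-\omega)\phi^t+\omega\beta)_+$. Hence $\phi^t\le2\beta$ holds eventually, and it persists once it holds. At such a time, $y^t\to y^{t+1}$ is a sweep for the data $(M_0,q_0+\xi)$, where

$$\|\xi\|=O(\beta)(1+\|y^t\|).$$

Apply Lemma 2.3 to this sweep, writing $S_0,K_0,\Delta,\bar y,w$ for its quantities. On the cells $S_0$ is a positive diagonal matrix, and on the clock its quadratic form is

$$s\|c\|^2+s\|c'\|^2-\frac{2s}m(ec)(ec').$$

It has no other entries. So $S_0$ is positive semidefinite, with null space spanned by $o$. Put

$$E:=y^tw+\tfrac12\Delta S_0\Delta\ge0,\qquad\psi:=\sqrt E+\|\xi\|.$$

Then $\bar yw\le E/2$, and $\Delta$ is within $O(\sqrt E)$ of a multiple of $o$.

Let $J$ index the cell variables and $\bar J$ the clock. By the first expression in (3), the clock contributes a nonnegative amount to $w_J$. Also $(q_0)_J=0$ and $\Delta_J=O(\sqrt E)$. Hence

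$$w_J\ge(M_0)_{JJ}\,\bar y_J-O(\psi)e.$$

Multiplying by $\bar y_J\ge0$ and using positive definiteness gives $\bar y_J=O(\psi)$.

On the clock rows, $(S_0+K_0-K_0^T)o$ vanishes because $Le=L^Te$. By (3) and (5),

$$w_{\bar J}=(M_0)_{\bar J\bar J}\,(\bar y_{\bar J}-e/2)+O(\psi).$$

Since $(\bar y_{\bar J}-e/2)w_{\bar J}\le E/2$, it follows that $\bar y=o/2+O(\psi)$. Both vectors $\bar y\pm\Delta/2$ are nonnegative, so there is an $\alpha\in[0,1]$ with

$$y^t=\alpha o+O(\psi),\qquad y^{t+1}=(1-\alpha)o+O(\psi). \tag{13}$$

In particular $\|\xi\|=O(\beta)(1+\psi)$. For small $\beta$ this yields

$$\|\xi\|=O(\beta)(1+\sqrt E),\qquad \psi=O(\sqrt E+\beta),\qquad |\xi\Delta|=O(\beta)(1+E).$$

By (4) there is thus a constant $\Gamma>0$ such that, for small $\beta$,

$$F(y^{t+1})-F(y^t)=-E-\xi\Delta\le-E/2+\Gamma\beta. \tag{14}$$

If $E\ge4\Gamma\beta$, then $F$ drops by at least $\Gamma\beta$. Otherwise (12) and (13) give $F(y^{t+1})\le O(\sqrt\beta)\le\beta^{1/3}$. The second case must occur, since $F$ is bounded below. Both cases preserve the inequality $F\le\beta^{1/3}$. This proves (a), and it shows that $y^t=O(1)$ at settled times.

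(b) The problem with the pump deleted has coupling $(1-\eta)s<s$. If $\phi^t=0$ for all large $t$, the run therefore converges by Theorem 2.2. This proves the first assertion.

Let $t$ be settled, and let $t'\ge t$ be least with $\phi^{t'+1}>0$. By (9), the whole clock is $O(\beta)$ at time $t'$. Hence $F(y^{t'})\ge q_0y^{t'}\ge-O(\beta)$.

If $t'>t$, the pump is zero at times $t+1,\dots,t'$. By Lemma 2.3, the sweeps between these times do not increase the objective of the problem without the pump. That objective differs from $F$ by $O(\beta)$ at settled times. By (14), the sweep from $t$ to $t+1$ raises $F$ by at most $\Gamma\beta$. Consequently

$$-O(\beta)\le F(y^t)\le\beta^{1/3}\quad\text{at every settled time}. \tag{15}$$

Now (14) gives $E=O(\beta^{1/3})$, so $\psi=O(\beta^{1/6})$. Finally, (12), (13) and (15) give $\alpha(1-\alpha)=O(\beta^{1/6})$. ∎

**Proof of Theorem 3.1** Part (a) follows from Lemma 3.7(a), and part (b) is Lemma 3.6. By (b), the run from $Z(x)$ does not converge if $x$ is trapped. It remains to show that any nonconvergent run yields a trapped point, and that $x$ itself is trapped if the run starts at $Z(x)$.

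Take a nonconvergent run. By Lemma 3.7 we may drop initial terms so that all times are settled, with $y^t$ near $0$ for even $t$ and near $o$ for odd $t$. For small $\beta$, Lemma 3.5(a) shows that everything idle is zero from time $1$ on. We may drop a further even number of terms so that this holds from time $0$ on. Then (10) holds for all $t\ge1$.

For even $t\ge2$, equation (10) gives $\chi^t\ge2a_p^t-2-\gamma^t$. Therefore

$$a_0^t=(2a_p^t-1-\chi^t-\Pi^t-\gamma^t)_+\le\min\{1,\ (2a_p^t-1-\Pi^t)_+\}. \tag{16}$$

After dropping two more terms, we also have $a_0^0\le1$. A nonconvergent run from $Z(x)$ has all these properties without any terms being dropped, since $Z(x)=O(\beta)$ and its pump is zero.

For even $t\ge0$ and $1\le j\le p$, equations (7) and (10) give

$$U_j^{t+j}=\big(U_{j-1}^{t+j-1}-\theta g^2HU_{j+2}^{t+j}-\gamma^{t+j}e\big)_+\le U_{j-1}^{t+j-1}. \tag{17}$$

With (16), this yields $a_0^{t+p}\le(2a_0^t-1)_+$. Any deficit $1-a_0^t>0$ thus at least doubles every $p$ sweeps until $a_0$ reaches zero, where it stays. So along each even residue class modulo $p$, the value $a_0^t$ either equals $1$ throughout or is eventually $0$.

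Suppose that it is eventually $0$ in every class. By (17), all $a_j^t$ vanish for large $t$. For large even $t$ we then have $X^t_{\rm mon}=(1-\gamma^t)_+$, and so

$$\mu\beta(1-X^t_{\rm mon})\le\beta\gamma^t=\kappa c_1^t .$$

The pump is idle at even times, so $\phi^t=0$, and (9) gives $\phi^{t+1}=0$. This contradicts Lemma 3.7(b).

Hence $a_0^t=1$ throughout some class. For $t$ in this class, (16) and (17) force $a_j^{t+j}=1$ for all $j$, and $\Pi^{t+p}=0$. All entries of $H$ are positive, so the first component of (17) then forces $U_{j+2}^{t+j}=0$ and $\gamma^{t+j}=0$ for $1\le j\le p$. The data therefore pass through the stages unchanged, and the gates evaluate exactly at time $t+p$. It follows that

$$x_0^{t+p}=G(x_0^t)\in[0,1]^d\quad\text{for all $t$ in the class}.$$

Thus $G$ has a trapped point.

Finally, let the run start at $Z(x)$. For even $t$ with $0<t<p$, equations (7) and (10) give $a_p^t\le a^0_{p-t}=0$, so $a_0^t=0$. The class just found is therefore that of $t=0$, and $x=x_0^0$ is trapped. ∎

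**Remark 3.8** For the tent map $G(x)=2x-4(x-\frac12)_+$, every point of $[0,1]$ is trapped. Two-processor SOR therefore reproduces chaotic dynamics exactly, on a strongly convex problem, arbitrarily close to the bound of Ref. 1.

**Remark 3.9** The clock alone, with $\eta=0$, is a positive definite problem with coupling exactly $s$. By (5), its run from $0$ alternates between $0$ and $e$. So for every rational $\omega\in(0,2)$ the inequality in Theorem 2.2 must be strict, even for two processors.

## 4. Undecidability of Convergence

By an *instance* we mean a rational symmetric $M\succ0$, a rational $q$ and a consecutive partition. It is *globally convergent* if all runs of Algorithm 2.1 converge.

**Theorem 4.1** (Undecidability beyond the bound) Fix $k\ge2$ and rational $\sigma>0$ and $\omega$ satisfying (2). Consider instances with $k$ blocks and $\sigma(M)\le\sigma$.

(a) No algorithm decides whether an instance is globally convergent, even if all its runs are known to be bounded.

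(b) There is no computable function $t^*$ of the length of the data such that every globally convergent instance satisfies $\|z^t-z^*\|_\infty\le\frac14$ for all $t\ge t^*$ and all $z^0\in[0,1]^n$.

(c) There is one fixed instance for which it is undecidable whether the run from a given rational $z^0\ge0$ converges.

**Proof** We may take $k=2$. Further blocks can be single uncoupled rows with diagonal entry $1$ and $q_j=0$, whose iterates tend to zero.

(a) By Theorem 3.1(a) and (d), it suffices to show that the existence of a trapped point is undecidable. Let $B$ be as in Theorem 2.4(a). One can test whether its spectral radius is less than $1$. If it is not, the origin is not asymptotically stable.

Otherwise find $j\ge1$ with $\|B^j\|_\infty<1$, and put $r:=1/\max_{0\le i\le j}\|B^i\|_\infty$. Then $\|B^i\|_\infty\le1/r$ for all $i$. An orbit that reaches $\|v\|_1<r$ is never clipped afterwards, and it tends to $0$. Thus global asymptotic stability fails exactly when some orbit in $[-1,1]^d$ has $\|v\|_1\ge r$ at every step. With $v:=2x-e$, define

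$$G(x,x_{d+1}):=\Big(\tfrac12\big(\mathrm{sat}(Bv)+e\big),\ -(r-\|v\|_1)_+\Big).$$

This is a circuit map, and it has a trapped point exactly in that case.

(b) Suppose that $t^*$ exists, and evaluate it for the instance built from $G$. Consider the statement that some $x$ has $x,G(x),\dots,G^{t^*+1}(x)$ all in the cube. It can be decided by solving finitely many systems of linear inequalities.

The statement is true if $G$ has a trapped point. If $G$ has none, the instance is globally convergent, so $\|z^{t^*+1}-z^{t^*}\|_\infty\le\frac12$ for every run from $[0,1]^n$. The statement is then false by Theorem 3.1(b). We could thus decide the existence of trapped points, contrary to the proof of (a).

(c) Take $B$ and $b$ from Theorem 2.4(b), and let $G(x,x_{d+1}):=(\mathrm{clip}(Bx+b),-x_1)$. For $x\in[0,1]^d$, the point $(x,0)$ is trapped exactly when the first coordinate stays zero. Apply Theorem 3.1(c). ∎

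The mixture of serial and simultaneous updating is essential to Theorem 4.1. For $k=1$ every instance is globally convergent by Theorem 2.2. For $k=n$ we use the two-step energy function known from symmetric threshold and neural networks (Refs. 12–13).

**Theorem 4.2** (Decidability with one row per processor) For rational $\omega\in(0,2)$, global convergence is decidable among instances with $k=n$.

**Proof** Here $z^{t+1}=T(z^t)$, where $T(x)$ minimizes the symmetric function

$$\Psi(x,y):=\frac1{2\omega}(x-y)D(x-y)+xMy+q(x+y)$$

over $y\ge0$. By symmetry and strong convexity in $y$,

$$\Psi(z^{t+1},z^{t+2})\le\Psi(z^t,z^{t+1})-\frac1{2\omega}(z^{t+2}-z^t)D(z^{t+2}-z^t). \tag{18}$$

We claim that global convergence holds if and only if $\Psi$ is bounded below on $x,y\ge0$ and $z^*$ is the only fixed point of $T^2$. Both conditions are decidable by Tarski's decision procedure for the real field (Ref. 14).

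If all runs converge, then $T^2$ has no other fixed point, and (18) gives $\Psi(x,y)\ge\Psi(x,T(x))\ge\Psi(z^*,z^*)$.

Conversely, suppose that both conditions hold. By (18), $T^2(z^t)-z^t\to0$. The orthant is a finite union of closed polyhedra, on each of which $T^2-I$ is affine. Consider one that the run visits infinitely often. Its image under $T^2-I$ is closed, so it contains a zero of $T^2-I$, which must be $z^*$. By Hoffman's error bound (Ref. 15), on this polyhedron $\|z-z^*\|$ is at most a constant times $\|T^2(z)-z\|$. Hence $z^t\to z^*$. ∎

## 5. Conclusion

For rational parameters with $0<\omega<2$, and any fixed number $k\ge2$ of processors, the curve $\omega(1+\sigma)=2$ divides the behavior of parallel SOR on positive definite problems. Below the curve every problem with coupling at most $\sigma$ is solved from every starting point. Above it, global convergence is undecidable. Better sufficient conditions remain possible, but every decidable one must miss some convergent problems.

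The results concern exact arithmetic, and in Theorem 4.1(a) both the dimension and $q$ are part of the input. We have not settled decidability on the curve itself, where Remark 3.9 shows that cycles already occur. Nor have we settled whether one can decide, from $M$, $\omega$ and the partition alone, that the method converges for every $q$.
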